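# The Critical Noise Level for Privacy Amplification by Iteration in the Nonsmooth Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider projected noisy subgradient descent on convex $L$-Lipschitz losses, with Gaussian gradient noise of scale $\sigma$ and only the last iterate released. For smooth losses, the privacy loss of a record decays with the number $k$ of later steps. We determine exactly when this remains true without smoothness. If $\sigma>L/\sqrt2$, the record is $(\varepsilon,\delta)$-differentially private with $\varepsilon=O(k^{-a}\sqrt{\log(e/\delta)})$ for some $a>0$, uniformly in the dimension, the step size and the constraint set. If $\sigma\le L/\sqrt2$, the first record can remain detectable with constant advantage after any number of steps, even in least-absolute-deviation regression. The threshold comes from the critical parameter of Gaussian multiplicative chaos.

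## 1 Introduction

This paper concerns the last iterate of the algorithm
$$X_t=\Pi_{\mathcal K}\big(X_{t-1}-\eta\,(g_t(X_{t-1})+\sigma\xi_t)\big),\qquad t=1,\dots,n. \tag{1}$$
Here $g_t$ is a subgradient of the loss $f_t$ of record $t$, the $\xi_t$ are independent standard Gaussian vectors, and $\Pi_{\mathcal K}$ is the projection onto a convex set.

For smooth convex losses and small $\eta$, gradient steps are nonexpansive. The noise of later steps then protects earlier records, and a record followed by $k$ steps has privacy loss of order $k^{-1/2}$. This is *privacy amplification by iteration* (Feldman et al., 2018).

The hinge, absolute and quantile losses fall outside this theory, because a subgradient step can separate two arbitrarily close points by $2\eta L$. Bravo et al. (2025) optimized the standard amplification argument for such steps and found that it gives no nontrivial amplification. That leaves open whether the obstruction belongs to the argument or to the algorithm. We show that the answer depends on the noise level, and we find the exact threshold. Theorems 2 and 3 give the formal statements.

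**Theorem 1 (informal).** *For convex $L$-Lipschitz losses, the worst-case privacy loss of a record in (1) tends to zero with the number of later steps if and only if $\sigma>L/\sqrt2$. In that case it decays polynomially.*

**Related work.** Feldman et al. (2018) introduced amplification by iteration. Altschuler and Talwar (2022) used it to bound the privacy loss of arbitrarily many passes over a bounded domain. Both handle nonsmooth losses by smoothing them, which changes the algorithm. Chien and Li (2024) allow Hölder-continuous gradients. Asoodeh and Diaz (2023) allow nonconvex losses, with a contraction coefficient that degenerates as the domain grows.

The closest work is Bravo et al. (2025). For two runs started at distance $r$, they bound the Rényi divergence of order $\alpha$ after $k$ steps by
$$\frac\alpha2\Big(\frac{r^2}{\eta^2\sigma^2k}+\frac{4L^2}{\sigma^2}\sum_{t\le k}\frac1t\Big). \tag{2}$$
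They prove that no schedule of shifts in the standard argument does better. The bound diverges with $k$ at every noise level.

Our proof uses coupling by change of measure (Arnaudon et al., 2006) to obtain a Harnack inequality of the type introduced by Wang (1997). Deducing decay of oscillations from such an inequality goes back to Moser (1961). The new step is to randomize the meeting time of the coupling. The resulting likelihood ratio is dominated by a multiplicative chaos (Kahane, 1985). The view of chaos as a randomized Gaussian shift is developed by Shamov (2016). At the critical noise level, our lower bound uses a barrier argument in the manner of Bramson (1978).

## 2 Notation, definitions and assumptions

We write $|\cdot|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance, and $H_t=\sum_{j\le t}1/j$. We set $\operatorname{sign}(0)=1$ and $0/0=0$.

### 2.1 Assumptions on the losses

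- **(A1)** The set $\mathcal K\subseteq\mathbb R^d$ is closed and convex, and $X_0\in\mathcal K$ is fixed. The set may be unbounded.
- **(A2)** Each $f_t$ is convex on $\mathcal K$, and $g_t$ is a Borel selection of its subgradients.
- **(A3)** $|g_t|\le L$ on $\mathcal K$.

Define $\theta:=L^2/\sigma^2$, so that the threshold is $\theta=2$. Constants denoted $C$ depend only on $\theta$ and may change from line to line.

### 2.2 Admissible chains

Measuring lengths in units of $\eta\sigma$ reduces (1) to $\eta=\sigma=1$ and $L=\sqrt\theta$. All proofs use these units. Let $\Psi_t=(\mathrm{id}-g_t)\circ\Pi_{\mathcal K}$. Subgradients are monotone and projections are nonexpansive, so, as in Bassily et al. (2020),
$$|\Psi_t(x)-\Psi_t(y)|^2\le|x-y|^2+4\theta\qquad\text{for all }x,y\in\mathbb R^d. \tag{3}$$
An *admissible chain* is any recursion
$$Y_0^x=x,\qquad Y^x_t=\Psi_t(Y^x_{t-1})+\xi_t$$
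whose maps are Borel and satisfy (3). The iterates of (1) are the projections of such a chain.

### 2.3 Privacy

The algorithm is *$(\varepsilon,\delta)$-private at index $i$* if
$$\mathbb P(X_n\in E)\le e^\varepsilon\,\mathbb P(X_n'\in E)+\delta$$
for every Borel set $E$ and any two runs that differ only in record $i$. This implies $\mathrm{TV}(X_n,X_n')\le e^\varepsilon-1+\delta$.

## 3 The low-noise regime

Our first result rules out amplification at and below the threshold.

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. Let $\sigma\le L/\sqrt2$, $\eta>0$ and $n\ge1$. There are a dimension, a closed convex set $\mathcal K$, an initial point, and two datasets differing only in their first record, such that*
$$\mathrm{TV}(X_n,X_n')\ge c_*.$$
*All losses have the form $|\langle v,x\rangle-z|$ with $|v|\le L$, and the conclusion holds for every choice of subgradients.*

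The construction imitates the following process, which stores a secret $\beta_1\in\{\pm1\}$. Let $V_t=\operatorname{span}(e_1,\dots,e_t)\subseteq\mathbb R^n$ and $x_0=0$, and set
$$x_t=\Pi_{V_t}\big(x_{t-1}+\sqrt2\,\beta_te_t+\xi_t\big),\qquad \beta_{t+1}=\operatorname{sign}\langle u_t,x_t\rangle,\qquad u_t=\sum_{j\le t}\frac{e_j}{t-j+1}. \tag{4}$$
Each step writes the current guess into a fresh coordinate. The next guess is a vote in which each copy is weighted by the inverse of its accumulated noise variance.

As long as all guesses are correct, the vote has signal $\sqrt2H_t$ and noise variance $H_t$. With writes of size $\sqrt\theta$, a first error at time $t$ would have probability at most $t^{-\theta/2}$, which is summable when $\theta>2$. Appendix A treats the endpoint $\theta=2$ and realizes (4) with a single constraint set.

## 4 The high-noise regime

Above the threshold, no choice of losses or constraints can retain a record.

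**Theorem 3.** *Assume (A1)–(A3) and $\sigma>L/\sqrt2$. There are $a,C>0$, depending only on $L/\sigma$, such that for every index $i$ with $k=n-i\ge1$ and every $\delta\in(0,1)$, algorithm (1) is $(\varepsilon,\delta)$-private at index $i$ with*
$$\varepsilon=C\,k^{-a}\sqrt{\log(e/\delta)}.$$

The proof uses only that the $g_t$ are monotone and bounded. It therefore also covers noisy gradient descent–ascent on convex–concave losses. On a bounded domain it gives a guarantee for any number of passes.

**Corollary 4.** *Assume in addition that $\mathcal K$ has diameter $D$. Let $\tau=\lceil C(1+D^2/(\eta\sigma)^2)\log(e/\delta)\rceil$.*

1. *Two runs with the same losses and arbitrary initial points are within total variation $\delta$ after $\tau$ steps.*
2. *If every step uses the average subgradient of $N$ records, then after any number of steps the last iterate is $(\varepsilon,2\delta)$-differentially private, where $\varepsilon=\nu^2/2+\nu\sqrt{2\log(1/\delta)}$ and $\nu=2L\sqrt\tau/(N\sigma)$.*

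The projected Langevin algorithm has $\sigma^2=2/\eta$, so part 1 applies to it whenever $\eta<4/L^2$. The step-size condition of Bravo et al. (2025) also depends on $D$.

### 4.1 A coupling with a random deadline

Fix $\theta<2$, an admissible chain, an integer $m\ge1$, and points with $|x-y|\le\sqrt m$. For an integer deadline $T\in(m/2,m]$, define
$$\rho_t=2\sqrt{\theta(T-t)}+\sqrt m\,\frac{T-t}{T}\quad(t\le T),\qquad \rho_t=0\quad(t>T).$$
Let $W_1,\dots,W_m$ be independent standard Gaussian vectors. Starting from $U_0=x$ and $U'_0=y$, set
$$D_t=\Psi_t(U_{t-1})-\Psi_t(U'_{t-1}),\qquad h_t=\tfrac12(|D_t|-\rho_t)_+\frac{D_t}{|D_t|},$$
$$U_t=\Psi_t(U_{t-1})+W_t-h_t,\qquad U'_t=\Psi_t(U'_{t-1})+W_t+h_t.$$
The two chains share their noise and are pushed toward each other by equal amounts. To bound the pushes, define
$$\gamma_s=\sqrt{s+2}-\sqrt s,\qquad a_t^T=\big(\sqrt\theta\,\gamma_{T-t}+m^{-1/2}\big)\mathbf 1\{t\le T\}.$$

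**Lemma 5.** *We have $U_m=U'_m$ and $|h_t|\le a^T_t$. The sequences $W\pm h$ have densities*
$$Z_T^\pm(\xi)=\exp\Big(\sum_t\langle k_t^{T,\pm},\xi_t\rangle-\tfrac12\sum_t|k_t^{T,\pm}|^2\Big)$$
*with respect to the standard Gaussian measure, where $k_t^{T,\pm}$ depends only on $\xi_1,\dots,\xi_{t-1}$ and $|k_t^{T,\pm}|\le a_t^T$.*

For a single deadline, the relative entropy of this change of measure can be of order $\log m$, as in (2). Averaging over deadlines removes the logarithm.

**Lemma 6.** *There are $p>1$ and $C$, depending only on $\theta<2$, and a nonempty set $I\subseteq(m/2,m]$ of deadlines, such that $M^\pm=|I|^{-1}\sum_{T\in I}Z_T^\pm$ satisfy*
$$\mathbb E(M^\pm)^p\le C,\qquad \mathbb E(M^\pm)^{-1}\le C.$$

These two lemmas give a Harnack inequality that is uniform in time and dimension.

**Proposition 7.** *For $\theta<2$ there are $q>1$ and $C_0\ge e$ such that, for every admissible chain, $m\ge1$, $|x-y|\le\sqrt m$ and bounded Borel $f\ge0$,*
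$$\mathbb Ef(Y_m^x)\le C_0\big(\mathbb Ef(Y_m^y)^q\big)^{1/q}.$$
*In particular, $\mathrm{TV}(Y^x_m,Y^y_m)\le1-c_0$, where $c_0=(2C_0)^{-q}$.*

### 4.2 The oscillation function

Fix $S\ge1$, which will be of order $\log(e/\delta)$. We track
$$\omega(n,R)=\sup\big|\log\mathbb E\varphi(Y_n^x)-\log\mathbb E\varphi(Y_n^y)\big|.$$
The supremum is over all dimensions, admissible chains, pairs with $|x-y|\le R$, and Borel $\varphi$ with values in $[e^{-S},1]$.

Clearly $\omega\le S$. Also, $\omega$ is nonincreasing in $n$, since the last step can be absorbed into $\varphi$. The central estimate is that $\omega$ contracts from one length scale to the next.

**Proposition 8.** *For $\theta<2$ there are a power of two $Q\ge2$ and $c_2\in(0,1)$, both independent of $S$, such that for all $n\ge0$ and $r\in\{1,2,4,\dots\}$,*
$$\omega(n+2r^2,r)\le(1-c_2)\,\omega(n,Qr).$$

### 4.3 Proof sketch

The full proof is in Appendices B and C. Here we explain informally where the threshold comes from.

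A natural first attempt is reflection coupling (Lindvall and Rogers, 1986; Eberle, 2016). When (3) is tight, half the distance between reflected chains behaves like a Bessel process of dimension $1+\theta$. That process reaches zero only if $\theta<1$.

Our coupling instead fixes its meeting time in advance and gives each chain a push of size about $\sqrt{\theta/(T-t)}$. The log-likelihood ratios of two deadlines then have covariance at most about $\theta\log(m/|T-T'|)$. Their exponentials average to a one-dimensional multiplicative chaos with parameter $\sqrt\theta$, which is uniformly integrable for $\theta<2$. In this range an observer of one chain, who does not know $T$, cannot reliably detect the pushes.

Proposition 7 then removes a fixed fraction of the oscillation at each length scale. In $k$ steps there are order $\log k$ scales, which gives polynomial decay.

## 5 Discussion

Amplification by iteration for convex Lipschitz losses holds exactly when $\sigma>L/\sqrt2$. Two questions remain. We have not determined the best exponent $a$ as a function of $L/\sigma$. Also, Theorem 2 uses a constraint set whose dimension grows with $n$, so less noise may suffice in fixed dimension or without constraints.

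# Appendix

Appendix A proves Theorem 2. Appendix B proves Theorem 3 and Corollary 4, given Lemma 6. Appendix C proves Lemma 6.

## A Proofs for the low-noise regime

By scaling, it suffices to take $\eta=\sigma=1$ and to use $\sqrt2$-Lipschitz losses. Define
$$N_t=\sum_{j\le t}\frac1{t-j+1}\sum_{l=j}^t\xi_l^{(j)},\qquad \mathcal G=\{|N_t|<\sqrt2H_t\text{ for all }t\ge1\},$$
where $\xi_l^{(j)}$ is coordinate $j$ of $\xi_l$, extended to an infinite independent Gaussian array. We need two lemmas.

**Lemma 9.** $\mathbb P(\mathcal G)>0$.

**Lemma 10.** *For every $n$ and $\epsilon>0$ there is an instance of the form in Theorem 2, in which only the first record depends on $\beta_1$, with the following property. For each value of $\beta_1$, the first $n$ coordinates of $X_n$ are within total variation $\epsilon$ of $x_n$ in (4).*

### A.1 Proof of Theorem 2

In the process (4),
$$\langle u_t,x_t\rangle=\sqrt2\sum_{j\le t}\frac{\beta_j}{t-j+1}+N_t.$$
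Run it with $\beta_1^\pm=\pm1$ and common noise. By induction, $\beta_t^+\ge\beta_t^-$ for all $t$, and on $\mathcal G$ we have $\beta^\pm_t=\pm1$ for all $t$. Therefore
$$\mathbb P(\langle u_n,x_n^+\rangle\ge0)-\mathbb P(\langle u_n,x_n^-\rangle\ge0)\ge\mathbb P(\mathcal G).$$
Lemma 10 with $\epsilon=\mathbb P(\mathcal G)/4$ gives the theorem with $c_*=\mathbb P(\mathcal G)/2$. ∎

### A.2 Proof of Lemma 9

Let $m=2^i$ with $i$ large. We first show that the probabilities
$$p_i=\mathbb P\big(N_t\ge\sqrt2H_t\text{ for some }t\in[m,2m)\big)$$
are summable.

For $s\in\{1,2,4,\dots,m\}$, let $N_{t,s}$ be the part of $N_t$ with $j\le t-s$. Its variance is $H_t-H_s$. For $t\le t'$, the covariance of $N_{t,s}$ and $N_{t',s}$ is $H_{t'}-H_{s+t'-t}$. Hence
$$\operatorname{Var}(N_{t',s}-N_{t,s})\le2(t'-t)/s. \tag{5}$$

**Step 1: a barrier.** For each $s$, take the grid in $[m,2m)$ that starts at $m$ and has spacing $\lceil s/i^2\rceil$. It has at most $2mi^2/s$ points. At a grid point $t$, the Chernoff bound with parameter $\sqrt2$ gives
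$$\mathbb P\big(N_{t,s}>\sqrt2(H_t-H_s)+4\log i\big)\le e^{-(H_t-H_s)}i^{-5}\le\frac{2s}m\,i^{-5}.$$
Every other time is within $s/i^2$ of the preceding grid point. By (5), the increment between them exceeds $1$ with probability at most $e^{-i^2/4}$.

Put $z=1+4\log i$. By a union bound, outside an event of probability $O(i^{-2})$,
$$N_{t,s}\le\sqrt2(H_t-H_s)+z\qquad\text{for all }t\in[m,2m)\text{ and all dyadic }s\le m. \tag{6}$$

**Step 2: a single time.** Fix $t$. The terms of $N_t$ are independent across $j$. We may therefore write $N_{t,s}=B(H_t-H_s)$ and $N_t=B(H_t)$ for a Brownian motion $B$. By the Cameron–Martin formula, the probability that $N_t\ge\sqrt2H_t$ and (6) holds at $t$ equals
$$e^{-H_t}\,\mathbb E\Big[e^{-\sqrt2B(H_t)};\ B(H_t)\ge0,\ B(H_t-H_s)\le z\text{ for all dyadic }s\le m\Big].$$
The event $B(H_t)>z$ contributes at most $i^{-5}$ to the expectation.

On the remaining event, $B\le z$ at the times $0$, $H_t-H_s$ and $H_t$. These cut $[0,H_t]$ into at most $i+2$ intervals of length at most $1$. Given the values at these times, each connecting bridge exceeds $2z$ with probability at most $e^{-2z^2}$. So with conditional probability at least $1/2$, none does. By the reflection principle, the remaining event has probability at most
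$$2\,\mathbb P\Big(\max_{[0,H_t]}B\le2z,\ B(H_t)\ge0\Big)=O\big(z^3H_t^{-3/2}\big).$$

We have $e^{-H_t}\le1/m$ and $H_t\ge i\log2$. Summing over $t$ gives $p_i=O(i^{-3/2}\log^3i)$.

**Step 3: all times.** By summability and symmetry, there is a $t_0$ such that $|N_t|<\sqrt2H_t$ for all $t\ge t_0$ with probability at least $1/2$. Šidák (1967) shows that every centered Gaussian vector satisfies
$$\mathbb P(|G_j|\le c_j\ \forall j\ge1)\ge\mathbb P(|G_1|\le c_1)\,\mathbb P(|G_j|\le c_j\ \forall j\ge2).$$
Apply this repeatedly over a finite horizon, and let the horizon grow. We obtain
$$\mathbb P(\mathcal G)\ge\tfrac12\prod_{t<t_0}\mathbb P(|N_t|<\sqrt2H_t)>0.\qquad∎$$

### A.3 Proof of Lemma 10

**Step 1: the losses.** Let $f_1(x)=\sqrt2\,|\langle e_1,x\rangle-\beta_1|$. For $t\ge2$ and a small $\kappa>0$, let
$$f_t(x)=\sqrt2\,|\langle v_t,x\rangle|,\qquad v_t=\kappa\frac{u_{t-1}}{|u_{t-1}|}-\sqrt{1-\kappa^2}\,e_t.$$
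Consider the process with $x_0=0$ and
$$\tilde x_t=x_{t-1}-\nabla f_t(x_{t-1})+\xi_t,\qquad x_t=\Pi_{V_t}\tilde x_t.$$
Its first step agrees with (4). For $t\ge2$, the point $x_{t-1}$ has a density on $V_{t-1}$, so $f_t$ is almost surely differentiable there. The negative gradient is within $2\sqrt2\kappa$ of $\sqrt2\operatorname{sign}\langle u_{t-1},x_{t-1}\rangle e_t$. The transition laws thus differ from those of (4) by $O(\kappa)$ in total variation. Choose $\kappa$ so that the total over $n$ steps is at most $\epsilon/2$.

**Step 2: the constraint set.** We add a clock coordinate $z\in\mathbb R$, and a block $y\in\mathbb R^{3\mu^2}$ whose noise presses the iterate against the boundary. The losses ignore both. For parameters $A,\Lambda>0$ and a large integer $\mu$, put $c_t=\Lambda2^{-t}$ and
$$\phi_t(x,z,y)=A\operatorname{dist}(x,V_t)+c_tz-\tfrac12c_t^2+\mu(|y|-\mu),\qquad\mathcal K=\Big\{\max_{1\le t\le n}\phi_t\le0\Big\}.$$
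This set is closed and convex. Start at $(0,c_0,y_0)$ with $|y_0|=\mu-c_0^2/(2\mu)$. This point lies in $\mathcal K$.

Define a candidate trajectory as follows. Its $x$-part is the process of Step 1. Let $\tilde z_t$ and $\tilde y_t$ be $z_{t-1}$ and $y_{t-1}$ plus their noises, and set
$$\lambda_t=\frac{c_t\tilde z_t-c_t^2/2+\mu(|\tilde y_t|-\mu)}{c_t^2+\mu^2},\qquad z_t=\tilde z_t-\lambda_tc_t,\qquad y_t=\tilde y_t-\lambda_t\mu\frac{\tilde y_t}{|\tilde y_t|}.$$
Suppose that
$$0<\lambda_t\mu<|\tilde y_t|,\qquad \operatorname{dist}(\tilde x_t,V_t)\le\lambda_tA, \tag{7}$$
$$A|x_t|+(c_j-c_t)(z_t-c_t)-\tfrac12(c_j-c_t)^2\le0\qquad(1\le j\le n,\ j\ne t). \tag{8}$$
By (7), $\phi_t$ vanishes at $(x_t,z_t,y_t)$, and $(\tilde x_t-x_t,\tilde z_t-z_t,\tilde y_t-y_t)$ lies in $\lambda_t\partial\phi_t$ at that point. So the candidate is the projection onto $\{\phi_t\le0\}\supseteq\mathcal K$.

The left side of (8) bounds $\phi_j-\phi_t$ at the candidate. So the candidate lies in $\mathcal K$ and is also the projection onto $\mathcal K$. If (7) and (8) hold for all $t\le n$, the algorithm follows the candidate.

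**Step 3: the parameters.** The $x$-process does not involve $A$, $\Lambda$ or $\mu$. Fix $A$ and $\Lambda$, and let $\mu\to\infty$. Induction on $t$ gives, in probability,
$$|\tilde y_t|/\mu\to2,\qquad\lambda_t\to1,\qquad|y_t|/\mu\to1.$$
Since $c_{t-1}-c_t=c_t$, the difference $z_t-c_t$ converges to the sum of the first $t$ clock noises, which does not involve $\Lambda$. The negative term in (8) is quadratic in $\Lambda$.

Choosing first $A$, then $\Lambda$, then $\mu$ sufficiently large therefore makes (7) and (8) hold for all $t\le n$ with probability at least $1-\epsilon/2$, for both values of $\beta_1$. ∎

## B Proofs for the high-noise regime

Throughout this appendix, $\theta<2$. We often use the elementary inequality
$$\sqrt{(u+v)^2+4\theta}\le\sqrt{u^2+4\theta}+v\qquad(u,v\ge0). \tag{9}$$

### B.1 The Harnack inequality

**Proof of Lemma 5.** We have $|U_0-U_0'|\le\rho_0$ and $|U_t-U'_t|=\min(|D_t|,\rho_t)$. So the chains meet by time $T$. Afterwards $D_t=h_t=0$, and they stay together.

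For $t\le T$ and $s=T-t$, inequalities (3) and (9) give
$$|D_t|\le2\sqrt{\theta(s+2)}+\sqrt m\,(s+1)/T.$$
Hence $2|h_t|\le2\sqrt\theta\gamma_s+\sqrt m/T\le2a_t^T$.

The push $h_t$ is a function of $W_1,\dots,W_{t-1}$. Thus $W$ can be recovered step by step from $\xi=W\pm h$, and $\pm h_t$ is a function $k_t^{T,\pm}$ of $\xi_1,\dots,\xi_{t-1}$. Given this past, $\xi_t$ is Gaussian with mean $k_t^{T,\pm}$ and identity covariance. This gives the stated density. ∎

**Proof of Proposition 7.** By Lemma 5,
$$\mathbb E[f(Y_m^x)^2Z_T^-]=\mathbb Ef(U_m)^2=\mathbb E[f(Y_m^y)^2Z_T^+].$$
Average over $T\in I$, and let $p'=p/(p-1)$. The Cauchy–Schwarz and Hölder inequalities give
$$\big(\mathbb Ef(Y_m^x)\big)^2\le\mathbb E\Big[\frac1{M^-}\Big]\,\mathbb E[f(Y^y_m)^2M^+]\le\mathbb E\Big[\frac1{M^-}\Big]\,\|M^+\|_p\,\big(\mathbb Ef(Y_m^y)^{2p'}\big)^{1/p'}.$$
Lemma 6 now proves the inequality with $q=2p'$.

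If $0\le f\le1$, then either $\mathbb Ef(Y_m^x)\le1/2$ or $\mathbb Ef(Y_m^y)\ge c_0$. This gives the bound on total variation. ∎

### B.2 Estimates for one block of steps

Suppose that $\omega(n,R)\le\Omega$. Let $r\le R$ be a positive integer, and put
$$m=r^2,\qquad\kappa=r/R,\qquad\lambda=\kappa\Omega,\qquad\Omega'=(1+4\kappa)\Omega.$$
For a chain of $m+n$ steps and a test function $\varphi$, let $w(z)=\log\mathbb E[\varphi(Y_{m+n})\mid Y_m=z]$. Regard
$$F=w(Y_m^x),\qquad G=w(Y_m^y)$$
as functions of $\xi=(\xi_1,\dots,\xi_m)$. To bound $\omega(n+m,\cdot)$, we must bound $\log\mathbb Ee^F-\log\mathbb Ee^G$. This difference does not change when a constant is added to $w$.

**Lemma 11.** *Let $|x-y|\le r$. After adding a constant to $w$, there is a $\lambda$-Lipschitz function $\ell(\xi)$ with $\mathbb E\ell=0$ such that $F$ and $G$ both lie in $[\ell,\ell+\Omega']$. Consequently, for $A\in\{F,G\}$ and $s\ge0$,*
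$$0\le\log\mathbb Ee^{sA}\le s\Omega'+s^2\lambda^2/2. \tag{10}$$

*Proof.* Subdividing a segment gives $|w(z)-w(z')|\le\Omega(1+|z-z'|/R)$. Induction using (3) and (9) gives
$$|Y_m^x(\xi)-Y_m^y(\xi')|\le|x-y|+2\sqrt{\theta m}+\sum_t|\xi_t-\xi'_t|\le4r+r|\xi-\xi'|.$$
The same bound holds when the starting points are equal. Thus
$$A(\xi)-A'(\xi')\le\Omega'+\lambda|\xi-\xi'|\qquad\text{for }A,A'\in\{F,G\}.$$
Take $\ell(\xi)=\inf_{\xi'}\{\min(F,G)(\xi')+\lambda|\xi-\xi'|\}$, and subtract its mean from both $\ell$ and $w$. Then (10) follows from Jensen's inequality and the Gaussian concentration bound $\mathbb Ee^{s\ell}\le e^{s^2\lambda^2/2}$. ∎

The next lemma contracts the oscillation, at the price of passing to a smaller length scale.

**Lemma 12.** *There are $c_1,\kappa_1\in(0,1/4]$, depending only on $\theta$, such that $r\le\kappa_1R/\sqrt{1+\Omega}$ implies*
$$\omega(n+r^2,r)\le(1-c_1)\Omega.$$

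*Proof.* Let $|x-y|\le r$, normalize $w$ as in Lemma 11, and put $\Omega_1=4q\log C_0$.

**Case 1: $\Omega\ge\Omega_1$.** Let $\psi(s)=\log\mathbb Ee^{sF}$ and $\Gamma=\log\mathbb Ee^G\ge0$. Proposition 7 with $f=e^{w/q}$ gives $\psi(1/q)\le\Gamma/q+\log C_0$. By convexity and (10),
$$\psi(1)\le\tfrac12\psi(1/q)+\tfrac12\psi(2-1/q)\le\Gamma+\tfrac12\log C_0+\Big(1-\frac1{2q}\Big)\Omega'+\lambda^2.$$
Here $\frac12\log C_0\le\Omega/(8q)$ and $\lambda^2\le\kappa_1^2\Omega$. If $4\kappa_1+\kappa_1^2\le1/(8q)$, we obtain
$$\psi(1)-\Gamma\le\Big(1-\frac1{4q}\Big)\Omega.$$

**Case 2: $\Omega<\Omega_1$.** Take $\kappa_1\le1/\Omega_1$, so that $\lambda\le1$ and $\Omega'\le2\Omega_1$. Let $\bar w$, $\bar F$ and $\bar G$ be $w$, $F$ and $G$ clipped to $[0,\Omega']$. Write $e^{\bar w}=1+(e^{\Omega'}-1)f$ with $0\le f\le1$.

The function $\chi(s)=\log(1+(e^{\Omega'}-1)s)$ increases from $0$ to $\Omega'$ on $[0,1]$, with slope at least $1-e^{-\Omega'}\ge\Omega'/(1+\Omega')$. Proposition 7 gives $\mathbb Ef(Y_m^x)-\mathbb Ef(Y_m^y)\le1-c_0$. Therefore
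$$\log\mathbb Ee^{\bar F}-\log\mathbb Ee^{\bar G}=\chi(\mathbb Ef(Y_m^x))-\chi(\mathbb Ef(Y_m^y))\le\Big(1-\frac{c_0}{1+2\Omega_1}\Big)\Omega'.$$

Clipping changes $F$ and $G$ by at most $|\ell|$. The Gaussian Poincaré and concentration inequalities give $\|\ell\|_2\le\lambda$ and
$$\mathbb E(e^{|\ell|}-1)\le\|\ell\|_2\,\|e^{|\ell|}\|_2\le4\lambda.$$
Since $e^{\bar F}$ and $e^{\bar G}$ take values in $[1,e^{\Omega'}]$,
$$\log\mathbb Ee^F\le\log\mathbb Ee^{\bar F}+4e^{\Omega'}\lambda,\qquad\log\mathbb Ee^G\ge\log\mathbb Ee^{\bar G}-e^{\Omega'}\lambda.$$
The second bound uses Jensen's inequality under the measure tilted by $e^{\bar G}$. Altogether,
$$\log\mathbb Ee^F-\log\mathbb Ee^G\le\Big(1-\frac{c_0}{1+2\Omega_1}+4\kappa_1+5e^{2\Omega_1}\kappa_1\Big)\Omega.$$
A sufficiently small $\kappa_1$ completes the proof. ∎

When $\Omega$ is large, the lost length scale can be recovered cheaply.

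**Lemma 13.** *For every positive integer $r\le R$,*
$$\omega(n+r^2,2r)\le\omega(n,r)+C\big(1+\sqrt\Omega+\Omega r/R\big). \tag{11}$$
*Moreover, if $R\ge1$,*
$$\omega(n+1,1)\le C\big(1+\sqrt\Omega+\Omega/R\big). \tag{12}$$

*Proof.* Let $|x-y|\le2r$. Drive the chain from $x$ by $W$, and the chain from $y$ by $W+h$. With $D_t$ defined as in Section 4.1, take
$$h_t=(|D_t|-\rho_t)_+\frac{D_t}{|D_t|},\qquad\rho_t=2r-t/r.$$
After $m=r^2$ steps, the distance is at most $r$. Also $|h_t|\le2\theta/\rho_{t-1}+1/r\le5/r$, so $\sum_t|h_t|^2\le25$.

As in Lemma 5, the density $Z$ of $W+h$ is an exponential martingale. Successive conditioning gives $\log\|Z\|_s\le25(s-1)/2$ for $s\ge1$. The bound on the final distance gives
$$\log\mathbb Ee^F\le\omega(n,r)+\log\mathbb E[e^GZ].$$

Normalize $w$ by applying Lemma 11 to the pair $(y,y)$, and let $\psi(s)=\log\mathbb Ee^{sG}$. For $u\in(0,1]$, Hölder's inequality, convexity of $\psi$ and (10) give
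$$\log\mathbb E[e^GZ]\le\frac{\psi(1+u)}{1+u}+\frac{25}{2u}\le\psi(1)+u(2\Omega'+2\lambda^2)+\frac{25}{2u}.$$
Take $u=1/(1+\sqrt{\Omega'}+\lambda)$ and use $\Omega'\le5\Omega$. This proves (11).

For (12), take $r=m=1$, $|x-y|\le1$ and $h_1=D_1$. Then $|h_1|\le3$ and the chains meet. The same calculation applies, without the term $\omega(n,r)$. ∎

### B.3 Putting it all together

**Proof of Proposition 8.** Put $R=Qr$, $\Omega=\omega(n,R)$ and $r_*=\kappa_1R/\sqrt{1+\Omega}$, where $Q\ge1/\kappa_1$. If $r\le r_*$, Lemma 12 applies directly. Otherwise $\sqrt{1+\Omega}>\kappa_1Q$, so choosing $Q$ large forces $\Omega$ to be large.

If $r_*\ge1$, let $r_0$ be the largest power of two not exceeding $r_*$, and apply Lemma 12. If $r_*<1$, let $r_0=1$ and apply (12). For large $Q$, both cases give
$$\omega(n+r_0^2,r_0)\le(1-c_1)\Omega,\qquad 1\le r/r_0\le2\sqrt{1+\Omega}.$$

Now apply (11) at the scales $r_0,2r_0,\dots,r/2$. Its hypothesis $\omega(n',R)\le\Omega$ holds for all $n'\ge n$ by monotonicity. The total increase is at most
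$$C(1+\sqrt\Omega)\log_2\big(2\sqrt{1+\Omega}\big)+C\Omega/Q,$$
which is at most $c_1\Omega/2$ for large $Q$. At most $2r^2$ steps have been used. This proves the claim with $c_2=c_1/2$. ∎

**Proof of Theorem 3.** Since $\omega(0,R)\le S$ for every $R$, we may use Lemma 13 with $\Omega=S$ and $R\to\infty$. Apply (12) once and then (11) repeatedly. For every power of two $r$, this gives
$$\omega(2r^2,r)\le C(1+\log r)\sqrt S.$$
Start from $r=Q^J$ and apply Proposition 8 a total of $J$ times. Since $2\sum_{j\le J}Q^{2j}\le4Q^{2J}$,
$$\omega(4Q^{2J},1)\le C(1+J)(1-c_2)^J\sqrt S.$$
For $k\ge4$, choose the largest $J$ with $4Q^{2J}\le k$. For $k<4$, use (12). We obtain $a>0$ and $C_1\ge1$, depending only on $\theta$, such that
$$\omega(k,3)\le3\,\omega(k,1)\le C_1k^{-a}\sqrt S=:\varepsilon\qquad(k\ge1).$$

Consider two runs that differ in record $i$, and condition on common noises $\xi_1,\dots,\xi_i$. Their points $x,y$ before the projection at step $i$ satisfy $|x-y|\le2\sqrt\theta<3$. Both then follow the same admissible chain for $k$ steps.

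For a Borel set $E$, take $\varphi=\max(\mathbf 1_E\circ\Pi_{\mathcal K},e^{-S})$. The definition of $\omega$ gives, conditionally and hence unconditionally,
$$\mathbb P(X_n\in E)\le e^\varepsilon\,\mathbb P(X_n'\in E)+e^{\varepsilon-S}.$$
Choose $S=4C_1^2+2\log(1/\delta)$. Then $\varepsilon\le S/2$, so $e^{\varepsilon-S}\le\delta$. ∎

**Proof of Corollary 4.** By Proposition 7, each block of $1+\lfloor D^2/(\eta\sigma)^2\rfloor$ steps has Dobrushin coefficient at most $1-c_0$ on $\mathcal K$. These coefficients are submultiplicative, which proves part 1.

For part 2, introduce a hybrid run that uses the second dataset until the last $\tau$ steps, and the first dataset afterwards. By part 1, it is within total variation $\delta$ of the first run.

The hybrid differs from the second run in at most $\tau$ Gaussian steps, each with gradient sensitivity $2L/N$. By composition, their Rényi divergence of order $\alpha$ is at most $\alpha\nu^2/2$. This gives the privacy inequality with parameters $\big(\alpha\nu^2/2+\log(1/\delta)/(\alpha-1),\,\delta\big)$ (Mironov, 2017). Optimizing over $\alpha>1$ and adding the two error terms proves part 2. ∎

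## C Bounding moments

We use two published results.

**Kahane's inequality** (Kahane, 1985). Let $(G_T)$ and $(G'_T)$ be centered Gaussian vectors on a finite index set, with $\mathbb EG_TG_{T'}\le\mathbb EG'_TG'_{T'}$ for all $T,T'$. For positive weights $c_T$, and for $s\ge1$ or $s\le0$,
$$\mathbb E\Big(\sum_Tc_Te^{G_T-\frac12\mathbb EG_T^2}\Big)^s\le\mathbb E\Big(\sum_Tc_Te^{G'_T-\frac12\mathbb E(G'_T)^2}\Big)^s.$$

**Moments of cascades.** Put independent $\mathcal N(0,v)$ variables on the edges of a rooted $b$-ary tree, where $v<2\log b$. Let $\mathcal Z_J$ be the average, over vertices at depth $J$, of $\exp(\text{sum along the path}-Jv/2)$. This martingale converges in $L^1$. Its limit has finite moments of every order $s\in(1,2\log b/v)$ (Kahane and Peyrière, 1976) and of every order $s<0$ (Molchan, 1996). By the conditional Jensen inequality, $\sup_J\mathbb E\mathcal Z_J^s<\infty$ for these $s$.

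### C.1 Proof of Lemma 6

Since $\theta<2$, we can fix an integer $b\ge2$ with
$$v:=\theta\log(2b)<2\log b.$$
Fix $p\in(1,2\log b/v)$, and let $s\in\{p,-1\}$. Let $J\ge0$ be the largest integer with $(2b)^J\le\lceil m/2\rceil$, and take
$$I=\Big\{m-\sum_{j=0}^{J-1}d_j(2b)^j:\ d_j\in\{0,2,\dots,2b-2\}\Big\}\subseteq(m/2,m].$$
Reading digits from the most significant one identifies $I$ with the vertices at depth $J$ of a $b$-ary tree. The argument is the same for both signs, so we omit the superscript $\pm$.

**Step 1: removing the adaptive directions.** Let $\zeta_1,\dots,\zeta_m$ be independent scalar standard Gaussians, independent of $\xi$. Define
$$M_l=\frac1{|I|}\sum_{T\in I}\ \prod_{t\le l}e^{\langle k_t^T,\xi_t\rangle-\frac12|k_t^T|^2}\prod_{t>l}e^{a_t^T\zeta_t-\frac12(a_t^T)^2}.$$
Condition on $\xi_1,\dots,\xi_{l-1}$ and $\zeta_{l+1},\dots,\zeta_m$. Then $M_l$ and $M_{l-1}$ are sums of Gaussian exponentials with the same weights. Their covariances satisfy
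$$\langle k_l^T,k_l^{T'}\rangle\le a_l^Ta_l^{T'}.$$
Kahane's inequality gives $\mathbb EM_l^s\le\mathbb EM_{l-1}^s$. Since $M=M_m$, it follows that $\mathbb EM^s\le\mathbb EM_0^s$.

**Step 2: the covariance.** The variable $M_0$ is built from the Gaussian vector $G_T=\sum_ta_t^T\zeta_t$. The sequence $\gamma_j$ is decreasing and satisfies
$$\sum_{j=0}^\Delta\gamma_j\le2\sqrt{\Delta+2},\qquad\gamma_\Delta\le\frac2{\sqrt{\Delta+2}},\qquad\gamma_j^2\le\frac1j\quad(j\ge1).$$
With $\Delta=|T-T'|$, splitting the sum at $j=\Delta$ gives
$$\sum_{j=0}^{m-1}\gamma_j\gamma_{j+\Delta}\le5+\log\frac m{\Delta+1}.$$
The terms involving $m^{-1/2}$ contribute at most a constant, because $\sum_{j<m}\gamma_j\le3\sqrt m$. Hence
$$\mathbb EG_TG_{T'}\le\theta\log\frac m{|T-T'|+1}+C.$$

**Step 3: comparison with the tree.** Suppose that $T$ and $T'$ share exactly $l$ leading digits. Distinct digits differ by at least $2$, so $|T-T'|+1\ge(2b)^{J-l-1}$. Also $m\le2(2b)^{J+1}$. Therefore
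$$\mathbb EG_TG_{T'}\le lv+C_2,$$
where $C_2>0$ depends only on $\theta$.

The right side is the covariance of the path sums on the tree, after adding one common independent variable $\zeta_0\sim\mathcal N(0,C_2)$. A final application of Kahane's inequality gives
$$\mathbb EM^s\le\mathbb EM_0^s\le\mathbb Ee^{s(\zeta_0-C_2/2)}\ \sup_J\mathbb E\mathcal Z_J^s<\infty.$$
This bound depends only on $\theta$, which proves the lemma. ∎
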